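# Single-Path Virtual Network Embedding with Binary-Encoded Bandwidths Takes Time $2^{\Theta(n^3)}$ under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The single-path Virtual Network Embedding Problem (VNEP) asks for a placement of virtual nodes and a routing of virtual links inside a capacitated substrate. Deciding its feasibility is known to be NP-Complete. This work determines the exponent of its running time up to a constant factor, assuming the Exponential Time Hypothesis (ETH). For simple undirected networks with $n$ substrate nodes, $k$ virtual links and numbers written in binary, an optimal embedding can be found in time $2^{nk}$ times a polynomial. Under ETH, feasibility cannot be decided in time $2^{o(nk)}$ or $2^{o(n^3)}$ times a polynomial, even if all CPU values equal one. When bandwidths are at most $n^2$, the exponent is $O(n^2\log n)$ and, under ETH, not $o(n^2)$.

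**Keywords:** Virtual Network Embedding. Unsplittable Flow. Exponential Time Hypothesis. Exact Algorithms.

## 1 INTRODUCTION

A provider that hosts a virtual network has to choose a physical node for each virtual node and a physical path for each virtual link, without exceeding any capacity. This is the Virtual Network Embedding Problem (VNEP). Moura (2015, Theorem 3.3.1 and Corollary 1) showed by a reduction from Bin Packing that the problem is NP-Complete, and that even finding a feasible embedding is NP-Hard.

NP-Completeness does not say how fast an exact algorithm can be. Consider a substrate with $n$ nodes and a virtual network with $k$ links. There are at most $n!$ node placements. However, $k$ may be of order $n^2$, and each link may make a routing decision at each of $n$ nodes. This work shows that, under the Exponential Time Hypothesis (ETH), an algorithm has to pay exponentially for a constant fraction of these $nk$ decisions.

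All results concern simple undirected networks and single-path routing, and $|I|$ is the length of the instance with numbers written in binary. The contributions are:

- a polynomial reduction from 3-SAT with $m$ clauses to VNEP feasibility with $O(m^{1/3})$ substrate nodes, unit CPU values and bandwidths of $O(k)$ bits (Theorem 4.4.1);
- a proof that, under ETH, feasibility cannot be decided in time $2^{o(n^3)}|I|^{O(1)}$, nor in time $2^{o(n^{1+\gamma})}|I|^{O(1)}$ when $k\le n^\gamma$, for any rational $\gamma\in(0,2]$ (Theorem 4.4.2);
- an exact algorithm with running time $2^{nk}|I|^{O(1)}$, which matches each of these bounds (Theorem 6.1.1);
- NP-Completeness for one fixed virtual network (Corollary 2);
- for bandwidths at most $n^2$, the exclusion of time $2^{o(n^2)}$ under ETH, and an algorithm with running time $2^{O(n^2\log n)}|I|^{O(1)}$ (Theorem 5.2.1 and Proposition 1).

Chapter 2 reviews earlier work, and Chapter 3 defines the problem and two auxiliary models. Chapter 4 proves the main lower bound, and Chapter 5 treats small bandwidths. The algorithms are given in Chapter 6, and Chapter 7 closes with open questions.

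## 2 RELATED WORK

Section 2.1 compares the new bounds with known ones. Section 2.2 credits techniques taken from related problems, and Section 2.3 summarizes work on the complexity of the VNEP.

### 2.1 Overview

Two ETH lower bounds for the VNEP follow easily from known results. With unit demands and capacities, an embedding of cost $k$ is a subgraph isomorphism. The theorem of Cygan et al. (2017) therefore excludes time $2^{o(n\log n)}$ for cost minimization. Also, sending $k$ links across a cut of two edges encodes Partition with $k$ numbers. This excludes time $2^{o(k)}$, an exponent at most quadratic in $n$, and uses exponentially large bandwidths.

We know of no earlier bound in terms of $n$ that exceeds these. Table 2.1 gives the comparison.

**Table 2.1: Running times excluded under ETH, up to factors $|I|^{O(1)}$**

| Origin | Task | Bandwidths | Excluded time |
|---|---|---|---|
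| Subgraph Isomorphism | Minimum cost | Unit | $2^{o(n\log n)}$ |
| Partition | Feasibility | Binary | $2^{o(k)}$, $2^{o(n^2)}$ |
| Theorem 5.2.1 | Feasibility | At most $n^2$ | $2^{o(n^2)}$ |
| Theorem 4.4.2 | Feasibility | Binary | $2^{o(nk)}$, $2^{o(n^3)}$ (tight) |

### 2.2 Related Problems

Once the nodes are placed, the VNEP becomes an Unsplittable Flow Problem. Ganian, Rocton and Unterberger (2024) classify that problem by structural parameters, with capacities written in unary. Bodlaender et al. (2023) study Integer Multicommodity Flow under width parameters.

Several ingredients of this work are known:

- Even, Itai and Shamir (1976) represent Boolean variables by a chain of pairs of parallel paths.
- Karp (1972) writes many equations as the digits of a single one.
- Azar and Regev (2006) use rapidly increasing demands in hardness proofs for unsplittable flow. Rost and Schmid (2020) use graded capacities to control embeddings.
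- Cygan et al. (2017) compress sparse instances by greedy balanced colorings. Lemma 3.2.3 is a variant of that tool.
- Kowalik and Socała (2018) lay out a formula on layers of $O(\sqrt m)$ vertices to exclude time $2^{o(n^2)}$ for List Edge Coloring. Chapter 5 follows this plan.
- Chapter 6 relaxes paths to $T$-joins (EDMONDS; JOHNSON, 1973).

The new step is the packing of Chapter 4. It lets each pair of virtual links store up to $\Theta(n)$ independent bits, while each substrate edge checks up to $\Theta(n)$ equations. The obstacle is that a link has the same demand on every edge of its path.

### 2.3 Virtual Network Embedding Problem

Moura (2015) proves NP-Completeness for the model used here and gives a Branch & Price algorithm. Amaldi et al. (2016) prove strong NP-Hardness, and inapproximability of profit maximization.

Rost and Schmid (2020) prove NP-Completeness for several combinations of capacity, placement, routing and latency restrictions. Their results extend to planar requests of bounded degree and to bounded violations of the constraints.

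Figiel et al. (2021) solve the problem on tree substrates in time $O(3^r(n+r^2))$, where $r$ is the number of virtual nodes. Under ETH they exclude time $f(r)n^{o(r)}$ for a relaxation in which demands do not add up. Benhamiche et al. (2025) separate polynomial from NP-Hard pairs of topologies under uniform demands.

## 3 VIRTUAL NETWORK EMBEDDING PROBLEM

Section 3.1 defines the problem, Section 3.2 presents the tools shared by both reductions, and Section 3.3 states the complexity assumption. We write $[r]=\{1,\dots,r\}$.

### 3.1 Problem Definition

An instance $I$ consists of two simple undirected graphs, the substrate $G^S=(V^S,E^S)$ and the virtual network $G^V=(V^V,E^V)$. Let $n=|V^S|$ and $k=|E^V|$. Substrate nodes have CPU capacities, and virtual nodes have CPU demands. Each edge $e\in E^S$ has a bandwidth capacity $B_e$, and each link $\ell\in E^V$ has a bandwidth demand $B_\ell$. All values are nonnegative integers written in binary.

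An *embedding* maps the virtual nodes injectively to substrate nodes of sufficient CPU capacity. It also maps each link to a simple path between the hosts of its endpoints. The *load* of an edge is the total demand of the links that use it. The embedding is *feasible* if no load exceeds the capacity of its edge, and its *cost* is the sum of all loads.

By injectivity we may assume $|V^V|\le n$. Hence $k\le n(n-1)/2$.

### 3.2 Models

A *routing instance* consists of a simple graph $G$ with edge capacities and a simple graph $H$ without isolated nodes, with $V(H)\subseteq V(G)$. The nodes of $H$ are the *terminals*. Its edges are the *links*, and they have positive demands. The instance is feasible if every link can be given a path in $G$ between its endpoints within the capacities.

**Lemma 3.2.1.** *Consider a routing instance with terminals $a_1,\dots,a_r$, and an integer $\Gamma$ that is at least every capacity. One can construct in polynomial time a VNEP instance that is feasible if and only if the routing instance is. It has unit CPU values, $|V(G)|+r$ substrate nodes and $|E(H)|+r$ links. The new bandwidth values are at most $\Gamma+r$. The virtual network depends only on $H$, its demands and $\Gamma$.*

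*Proof.* The substrate is $G$ with a new leaf attached to each $a_i$ by an edge of capacity $\Gamma+i$. The virtual network is a copy of $H$, with nodes $\hat a_i$, and with a new leaf attached to each $\hat a_i$ by a link of demand $\Gamma+i$. All CPU values are one. A feasible routing gives a feasible embedding in the obvious way.

Conversely, take a feasible embedding. The new links fit only on the new edges, which form a matching. So each new link occupies exactly one new edge, and by injectivity different new links occupy different edges.

If the $i$-th new link occupies the $\pi(i)$-th new edge, then $\pi(i)\ge i$. Thus the permutation $\pi$ is the identity, and every new edge is saturated. The node $\hat a_i$ has another link of positive demand, so it cannot be hosted by the leaf. It is therefore hosted by $a_i$, and the links of $H$ form a feasible routing in $G$. □

A *paired system* has $N$ variables with values in $\{0,1\}$ and a set of equations divided into sides 1 and 2. Each variable $x$ has a weight $w_x\in\{1,2\}$ and belongs to exactly one equation $A_\sigma(x)$ of each side $\sigma$. Each equation $A$ contains between one and five variables and reads

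$$\sum_{x\in A}w_x\,x=b_A,\qquad\text{where } 0\le b_A\le\sum_{x\in A}w_x .$$

In particular, each side has at most $N$ equations.

**Lemma 3.2.2.** *A 3-CNF formula $F$ with $m$ nonempty clauses can be transformed in polynomial time into a paired system with $N\le52m$ that is solvable if and only if $F$ is satisfiable.*

*Proof.* As in Tovey (1984), give each occurrence of a variable its own copy, and tie the copies together by a cycle of implications. The new formula has at most $3m$ variables and $4m$ clauses, and each literal occurs at most twice.

For each literal $a$, put on side 1 the equation
$$x_{a,1}+x_{a,2}+2y_a=2 .$$
It says that $x_{a,1}=x_{a,2}=1-y_a$. Represent the occurrences of $a$ by different members of $\{x_{a,1},x_{a,2}\}$.

On side 2, put $2y_a+2y_{\neg a}=2$ for each pair of opposite literals. For each clause, also put on side 2 the equation saying that its occurrence variables and two fresh variables sum to 3. The fresh variables can satisfy this equation exactly when some occurrence variable equals one.

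This system has at most $18m+8m=26m$ variables and is solvable exactly when $F$ is satisfiable. Each variable lies in at most one equation of each side, always with the same coefficient.

Finally, add a second copy of the system with the sides exchanged. Identify each variable that lies in only one equation with its copy. The result is a paired system. Its solutions restrict to solutions of the first copy, and every solution of the first copy extends by duplication. □

**Lemma 3.2.3.** *Let $\mathcal S$ be a family of subsets of a finite set $Y$, with each element in at most $d\ge1$ members, and let $r\ge1$ be an integer. One can compute in polynomial time a map $f:Y\to[dr]$ that takes each value at most $\lceil |S|/r\rceil$ times on each $S\in\mathcal S$.*

*Proof.* Assign the values one element at a time. Call a value *full* in $S$ if it already occurs $\lceil|S|/r\rceil$ times there. When an element of $S$ is processed, fewer than $|S|$ elements of $S$ have a value, so fewer than $r$ values are full in $S$. Thus fewer than $dr$ values are full in some member containing the element. Choose any other value. □

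### 3.3 Complexity

ETH asserts that, for some $c>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{c\nu})$ (IMPAGLIAZZO; PATURI, 2001). We use the following consequence of the Sparsification Lemma (IMPAGLIAZZO; PATURI; ZANE, 2001).

**Fact 1.** *Under ETH there is $\delta_0>0$ such that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{\delta_0m}m^{O(1)}$.*

## 4 THE LOWER BOUND

Fix a paired system with $N$ variables, and integers $p\ge q\ge1$ with $pq^2\ge N$. This chapter builds an equivalent routing instance with $O(p)$ nodes and $O(q^2)$ links.

Section 4.1 gives each equation a digit position and a place in the substrate. Section 4.2 merges the equations that share a place. Section 4.3 describes the networks, and Section 4.4 derives the theorems.

### 4.1 Addressing the Equations

Each equation $A$ receives a *label* $\lambda(A)$ and two *coordinates* $u(A)$ and $v(A)$. Write $\lambda_\sigma(x)=\lambda(A_\sigma(x))$. The *type* of a variable $x$ is the pair $(\lambda_1(x),\lambda_2(x))$.

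**Lemma 4.1.1.** *One can compute in polynomial time labels in $[q]$ on side 1, labels in $\{q+1,\dots,7q\}$ on side 2, and coordinates in $[150p]$, such that:*

*(a) at most $25p$ variables have any given type;*

*(b) two distinct equations of the same side that contain variables of a common type differ in both coordinates;*

*(c) distinct equations have distinct triples $(\lambda,u,v)$.*

*Proof.* Label side 1 so that each label is used at most $pq$ times. For $i\in[q]$, let $S_i=\{A_2(x):\lambda_1(x)=i\}$. Then $|S_i|\le5pq$.

Apply Lemma 3.2.3 to side 2 with $r=q$, taking the sets $S_i$ and the whole side as the family. Here $d=6$. Add $q$ to the values to obtain the labels of side 2. Each label is used at most $pq$ times in total and at most $5p$ times in each $S_i$. Since an equation has at most five variables, (a) follows.

For each side and type, form the set of equations of that side that contain a variable of that type. These *type sets* have at most $25p$ elements, and each equation lies in at most five of them.

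Apply Lemma 3.2.3 with $d=6$ and $r=25p$ to the type sets and the classes of equal label. Call the resulting map $u$. It is injective on every type set, and at most $\lceil q/25\rceil\le p$ equations share a pair $(\lambda,u)$.

Apply the lemma once more, with the same $d$ and $r$, to the type sets and the classes of equal $(\lambda,u)$. Call the resulting map $v$. It is injective on all these sets, which gives (b) and (c). □

### 4.2 Packing the Equations

The *test* of an equation $A$ of side $\sigma$ is $\tau(A)=(\sigma,u(A),v(A))$. By (c), the equations of one test have distinct labels. They will become the digits of a single equation in base $\beta=120q+1$.

A variable has to contribute to digit $\lambda_1(x)$ in one test and to digit $\lambda_2(x)$ in another. A demand cannot change along a path, so the variable will contribute to both digits in both tests. Two auxiliary unknowns absorb the unwanted contributions.

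For each variable $x$, create three unknowns $x^0,x^1,x^2\in\{0,1\}$, called *switches*. The switch $x^0$ belongs to both tests $\tau(A_1(x))$ and $\tau(A_2(x))$. For $\sigma\in\{1,2\}$, the switch $x^\sigma$ belongs only to $\tau(A_\sigma(x))$. Their weights are

$$\varepsilon(x^0)=w_x\big(\beta^{\lambda_1(x)}+\beta^{\lambda_2(x)}\big),\qquad \varepsilon(x^\sigma)=w_x\,\beta^{\lambda_{3-\sigma}(x)} .$$

Each test $\tau$ of side $\sigma$ imposes the equation

$$\sum_{\xi\in\tau}\varepsilon(\xi)\,\xi=\theta_\tau,\qquad\text{where}\quad \theta_\tau=\sum_{A:\,\tau(A)=\tau}\Big(b_A\,\beta^{\lambda(A)}+\sum_{x\in A}w_x\,\beta^{\lambda_{3-\sigma}(x)}\Big). \tag{4.1}$$

**Lemma 4.2.1.** *Equations (4.1) have a common solution if and only if the paired system is solvable.*

*Proof.* The left-hand side of (4.1) equals

$$\sum_{A:\,\tau(A)=\tau}\Big(\beta^{\lambda(A)}\sum_{x\in A}w_x\,x^0+\sum_{x\in A}w_x\,(x^0+x^\sigma)\,\beta^{\lambda_{3-\sigma}(x)}\Big).$$

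Given a solution of the paired system, set $x^0=x$ and $x^1=x^2=1-x$. Then (4.1) holds.

Conversely, suppose that (4.1) holds for every test. A test comes from at most $6q$ equations, and hence from at most $30q$ variables. On either side of (4.1), the coefficient of each power of $\beta$ is therefore a nonnegative integer of at most $4\cdot30q<\beta$. So the coefficients agree.

The two sides of the paired system use disjoint labels, and $A$ is the only equation of its test with label $\lambda(A)$. Comparing the coefficients of $\beta^{\lambda(A)}$ gives $\sum_{x\in A}w_x\,x^0=b_A$. Thus $x=x^0$ solves the paired system. □

Next we collect the switches that will share a pair of links. Number the variables within each equation by distinct elements of $[5]$. The *color* of $x$ consists of its type, its weight, and its numbers in $A_1(x)$ and $A_2(x)$. There are $6q^2\cdot2\cdot25=300q^2$ possible colors.

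For each possible color and each $j\in\{0,1,2\}$, the switches $x^j$ with $x$ of that color form a *group*, possibly empty. Index the groups by $c\in[g]$, where $g=900q^2$, in an order that depends only on $q$.

The formulas for $\varepsilon$ assign a single weight $\varepsilon_c$ to every group, including the empty ones. This weight depends only on $q$ and $c$. Put

$$\Lambda=1+\sum_{c\in[g]}\varepsilon_c,\qquad \varepsilon(\tau)=\sum_{\xi\in\tau}\varepsilon(\xi).$$

**Lemma 4.2.2.** *Every group has at most $25p$ switches. If two distinct switches of a group belong to tests $(\sigma,u,v)$ and $(\sigma,u',v')$, then $u\ne u'$ and $v\ne v'$. Moreover, $0\le\theta_\tau\le\varepsilon(\tau)<\Lambda$ for every test $\tau$.*

*Proof.* The first claim follows from Lemma 4.1.1(a).

Two distinct variables of the same color have the same number in their equations of side $\sigma$, so these equations are distinct. Lemma 4.1.1(b) now gives the second claim.

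In particular, a test contains at most one switch of each group, so $\varepsilon(\tau)<\Lambda$. Finally, $0\le\theta_\tau\le\varepsilon(\tau)$ follows from $0\le b_A\le\sum_{x\in A}w_x$. □

### 4.3 The Transformation

The transformation $\phi$ produces the following routing instance.

**Virtual Network:** The terminals are $s_i$, $t^0_j$ and $t^1_j$ for $i,j\in[30q]$. Fix a bijection between the indices $c\in[g]$ and the pairs $(i,j)\in[30q]^2$, and let
$$D_c=3^{c-1}\Lambda .$$
The group $c$ with pair $(i,j)$ has a *light link* $s_it^0_j$ of demand $D_c$ and a *heavy link* $s_it^1_j$ of demand $D_c+\varepsilon_c$. These links form a simple complete bipartite graph.

**Physical Substrate Network:** Besides the terminals, there are *junctions* $z_0,\dots,z_{25p}$. There are also nodes $\mathrm{in}^\pm(\sigma,u)$ and $\mathrm{out}^\pm(\sigma,v)$ for both signs, both sides and all $u,v\in[150p]$. Each test $\tau=(\sigma,u,v)$ has two *test edges*
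$$e^\pm_\tau=\{\mathrm{in}^\pm(\sigma,u),\ \mathrm{out}^\pm(\sigma,v)\}.$$

Let group $c$ have the pair $(i,j)$ and the switches $\xi_1,\dots,\xi_r$, where $0\le r\le25p$. The switch $\xi_h$ has two *rails* from $z_{h-1}$ to $z_h$, one of each sign. If it belongs to the tests $(1,u,v)$ and $(2,u',v')$, its rails are the paths

$$z_{h-1},\ \mathrm{in}^\pm(1,u),\ \mathrm{out}^\pm(1,v),\ \mathrm{in}^\pm(2,u'),\ \mathrm{out}^\pm(2,v'),\ z_h .$$

If it belongs to only one test, the two nodes of the other side are omitted. Thus the test edges on a rail are exactly those of its own sign whose tests contain the switch.

The *template* $T_c$ consists of these rails and the edges $s_iz_0$, $z_rt^0_j$ and $z_rt^1_j$. By Lemma 4.2.2, its rails have pairwise disjoint interiors. So $T_c$ is a chain of $r$ cycles joined at junctions, with three pendant edges.

The edge set of the substrate is the union of the templates. An edge that occurs in several templates is present only once.

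Let $\mu_c(e)$ be 2 on $s_iz_0$, 1 on the other edges of $T_c$, and 0 elsewhere. The capacities are

$$B_e=\sum_{c\in[g]}\mu_c(e)D_c+\rho(e),\qquad
\rho(e)=\begin{cases}\theta_\tau&\text{if } e=e^+_\tau,\\ \varepsilon(\tau)-\theta_\tau&\text{if } e=e^-_\tau,\\ \Lambda-1&\text{otherwise.}\end{cases} \tag{4.2}$$

By Lemma 4.2.2, $0\le\rho(e)<\Lambda$.

Call a group *canonically routed* if its two links stay in its template and take opposite rails at every switch. In that case exactly $\mu_c(e)$ of its links use each edge $e$.

**Lemma 4.3.1.** *In every feasible routing, all groups are canonically routed.*

*Proof.* Use descending induction on $c$, and suppose that all groups $c'>c$ are canonically routed. Let $\nu(e)$ be the number of links of group $c$ on the edge $e$. The groups above $c$ put a load of at least $\sum_{c'>c}\mu_{c'}(e)D_{c'}$ on $e$. By (4.2),

$$\nu(e)D_c\le\mu_c(e)D_c+2\sum_{c'<c}D_{c'}+\rho(e).$$

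We have $2\sum_{c'<c}D_{c'}=D_c-\Lambda$ and $\rho(e)<\Lambda$. So the right-hand side is less than $(\mu_c(e)+1)D_c$, and $\nu(e)\le\mu_c(e)$.

Both links of group $c$ therefore stay in $T_c$, and they share no rail edge. In the chain $T_c$, each of them has to traverse one whole rail of every switch. Hence they take opposite rails. □

**Lemma 4.3.2.** *The routing instance produced by $\phi$ is feasible if and only if the paired system is solvable.*

*Proof.* By Lemma 4.3.1, it suffices to consider routings in which every group is canonically routed. These correspond bijectively to assignments of the switches, where $\xi=1$ means that the heavy link takes the positive rail of $\xi$.

In such a routing, the load of $e$ is $\sum_c\mu_c(e)D_c$ plus the weights $\varepsilon_c$ of the heavy links on $e$. These weights sum to at most $\Lambda-1$, so only test edges can be overloaded. The capacity constraints of $e^+_\tau$ and $e^-_\tau$ are, respectively,

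$$\sum_{\xi\in\tau}\varepsilon(\xi)\,\xi\le\theta_\tau\qquad\text{and}\qquad\sum_{\xi\in\tau}\varepsilon(\xi)(1-\xi)\le\varepsilon(\tau)-\theta_\tau .$$

Together they are equivalent to (4.1). Lemma 4.2.1 completes the proof. □

### 4.4 Complexity

**Theorem 4.4.1.** *Let $F$ be a 3-CNF formula with $m$ nonempty clauses, and let $p\ge q\ge1$ be integers with $pq^2\ge52m$. In time polynomial in $p$ one can construct a VNEP instance with*
$$n\le1406\,p\qquad\text{and}\qquad k\le1890\,q^2$$
*that is feasible if and only if $F$ is satisfiable. All CPU values are one, and all bandwidths have $O(q^2)$ bits. The virtual network, including its demands, depends only on $q$.*

*Proof.* Apply Lemma 3.2.2, then $\phi$, and then Lemma 3.2.1 with $\Gamma=3^g\Lambda$. This value bounds every capacity in (4.2), since $2\sum_cD_c=(3^g-1)\Lambda$. The equivalence follows from Lemmas 3.2.1, 3.2.2 and 4.3.2.

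The substrate has $25p+1$ junctions, $1200p$ signed nodes, $90q$ terminals and $90q$ leaves. There are $1800q^2+90q$ links.

Since $\Lambda\le1+4g\beta^{7q}$, all numbers have $O(q^2)$ bits. As $m\le p^3$, every step takes time polynomial in $p$. Finally, the links and the numbers $\varepsilon_c$, $D_c$ and $\Gamma$ depend only on $q$. □

In particular, $p=q=\lceil(52m)^{1/3}\rceil$ gives a substrate with $O(m^{1/3})$ nodes.

**Theorem 4.4.2.** *Assume ETH, and let $\gamma\in(0,2]$ be rational. There is $\delta>0$ such that VNEP feasibility cannot be decided in time $2^{\delta n^{1+\gamma}}|I|^{O(1)}$, even on instances with unit CPU values and $k\le n^\gamma$. In particular, it cannot be decided in time $2^{o(nk)}|I|^{O(1)}$ or $2^{o(n^3)}|I|^{O(1)}$.*

*Proof.* Given $F$, take $p=\lceil(52m)^{1/(1+\gamma)}\rceil$ and $q=\lceil p^{\gamma/2}\rceil$. Then $q\le p$ and $pq^2\ge52m$. Since $q\le2p^{\gamma/2}$, Theorem 4.4.1 gives an instance with $k\le7560\,p^\gamma$.

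Fix an integer $K\ge1406$ with $K^\gamma\ge7560$, and add isolated substrate nodes until $n=Kp$. They cannot host anything, because every virtual node has a link.

Now $k\le n^\gamma$, $n^{1+\gamma}=O(m)$ and $|I|=m^{O(1)}$. For small enough $\delta$, an algorithm with the stated running time would contradict Fact 1. □

**Corollary 1.** *Under ETH, no approximation algorithm for the VNEP runs in time $2^{o(n^3)}|I|^{O(1)}$, whatever its approximation ratio.*

*Proof.* Such an algorithm returns a feasible embedding whenever one exists. Its output can be checked in polynomial time, so it decides feasibility. □

**Corollary 2.** *There is a fixed virtual network, with fixed demands, for which deciding whether it has a feasible embedding in a given substrate is NP-Complete. This holds with all capacities bounded by an absolute constant. Under ETH, this problem cannot be solved in time $2^{o(n)}$.*

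*Proof.* Take $q=1$ and $p=52m$ in Theorem 4.4.1, and use Fact 1 for the last claim. An embedding is a certificate of polynomial size. □

## 5 SMALL BANDWIDTHS

Chapter 4 uses exponentially large bandwidths, and Section 6.2 shows that a cubic exponent requires them. This chapter obtains a quadratic exponent with bandwidths at most $n^2$. Routes are now forced by counting the total capacity of a layered substrate.

### 5.1 The Transformation

Take a paired system with $N$ variables, and let $r=\lceil\sqrt N\rceil$. Give the equations of each side distinct pairs $(u(A),v(A))\in[r]^2$. Write $u_\sigma(x)$ and $v_\sigma(x)$ for the coordinates of $A_\sigma(x)$. Each of the four maps $u_1,v_1,u_2,v_2$ has fibers of size at most $5r$.

Apply Lemma 3.2.3 to these fibers and the set of all variables, with $d=5$ and parameter $5r$. This gives a map $f$ into $[25r]$ that is injective on every fiber and takes each value at most $r$ times. Number the variables within each class of $f$ by $h(x)\in[r]$. Then:

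(∗) *A variable $x$ is determined by $f(x)$ together with any one of $u_1(x)$, $v_1(x)$, $u_2(x)$, $v_2(x)$, $h(x)$.*

Give the variables distinct *sizes* $d_x\in\{N+1,\dots,2N\}$. The transformation $\psi$ produces the following routing instance.

**Virtual Network:** Each variable $x$ has a light link $s_{f(x)}t^0_{h(x)}$ of demand $11d_x$ and a heavy link $s_{f(x)}t^1_{h(x)}$ of demand $11d_x+w_x$. Both links are said to have size $d_x$. By (∗), no two links have the same endpoints. There are at most $27r$ terminals.

**Physical Substrate Network:** The template of $x$ consists of the two rails

$$s_{f},\ \mathrm{in}^\pm(1,u_1),\ \mathrm{out}^\pm(1,v_1),\ \mathrm{mid}^\pm(f),\ \mathrm{in}^\pm(2,u_2),\ \mathrm{out}^\pm(2,v_2),\ z_{f}$$

and the edges $z_ft^0_h$ and $z_ft^1_h$, with all maps evaluated at $x$. It has 14 edges.

The substrate is the union of the templates. It has at most $110r$ nodes. They form layers $0,\dots,7$ in the order shown, with the nodes $t^0_j$ and $t^1_j$ in layer 7. Every edge joins consecutive layers.

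For an equation $A$ of side $\sigma$, let
$$e^\pm_A=\{\mathrm{in}^\pm(\sigma,u(A)),\ \mathrm{out}^\pm(\sigma,v(A))\}.$$
These two edges lie exactly in the templates of the variables of $A$. By (∗), every other edge lies in a single template, and we call it *private*.

Let $d(e)$ be the sum of $d_x$ over the templates that contain $e$. Set $B_e=11d(e)+\rho(e)$, where

$$\rho(e^+_A)=b_A,\qquad\rho(e^-_A)=\sum_{x\in A}w_x-b_A,\qquad\rho(e)=2\ \text{ for private } e.$$

Thus $0\le\rho(e)\le10$ and $B_e\le110N+10$.

### 5.2 Complexity

**Lemma 5.2.1.** *The routing instance produced by $\psi$ is feasible if and only if the paired system is solvable.*

*Proof.* Take a feasible routing, and let $d'(e)$ be the total size of the links on $e$. From $11d'(e)\le11d(e)+10$ we get $d'(e)\le d(e)$. The path of each link has at least seven edges, so

$$14\sum_xd_x\le\sum_ed'(e)\le\sum_ed(e)=14\sum_xd_x .$$

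Hence every path visits each layer exactly once, and $d'(e)=d(e)$ for every edge.

All sizes lie in $(N,2N]$, and different variables have different sizes. So a private edge of $x$ carries exactly one link, and that link belongs to $x$. In particular, the two links of $x$ start on its two different rails.

No edge joins nodes of opposite signs, so each link keeps its sign through layers 1 to 5. The private edges of a rail of $x$ must therefore be used by the link of $x$ with that sign. These edges cover all nodes of the rail, so the link follows the whole rail.

It remains to examine the routings in which the links of each variable follow its opposite rails and then go directly to their terminals. They correspond to assignments, with $x=1$ when the heavy link takes the positive rail. Private edges are never overloaded, because $w_x\le2$. The edges $e^+_A$ and $e^-_A$ impose $\sum_{x\in A}w_xx\le b_A$ and $\sum_{x\in A}w_xx\ge b_A$, respectively. □

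**Theorem 5.2.1.** *Under ETH, VNEP feasibility cannot be decided in time $2^{o(n^2)}$, even when all CPU values are one and all bandwidth demands and capacities are at most $n^2$.*

*Proof.* Apply Lemma 3.2.2, then $\psi$, and then Lemma 3.2.1 with $\Gamma=110N+10$. Add isolated substrate nodes until $n=137r$. All bandwidths are at most $110N+10+27r\le n^2$, and $n^2=O(m)$. The claim follows from Lemma 5.2.1 and Fact 1. □

## 6 EXACT ALGORITHMS

This chapter gives two dynamic programs. Both use exponential space, and neither depends on ETH.

### 6.1 Arbitrary Bandwidths

Enumerating a path for every link takes time $2^{O(nk\log n)}$. The logarithm can be removed by recording only the parities of degrees.

For $J\subseteq E^S$, let $\partial J$ be the set of nodes of odd degree in $J$. A path between distinct nodes $a$ and $b$ has $\partial J=\{a,b\}$. Conversely, if $\partial J=\{a,b\}$, then $J$ contains a path between $a$ and $b$, because every component has an even number of odd nodes.

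**Theorem 6.1.1.** *In time $2^{nk}|I|^{O(1)}$, and hence in time $2^{n^3/2}|I|^{O(1)}$, one can find a feasible embedding of minimum cost or report that none exists.*

*Proof.* Order the substrate edges as $e_1,\dots,e_M$. A *state* is a tuple $Z=(Z_\ell)_{\ell\in E^V}$ of subsets of $V^S$ of even size. There are $2^{(n-1)k}$ states.

Let $\mathrm{OPT}_j(Z)$ be the minimum of $\sum_\ell B_\ell|J_\ell|$ over all choices of sets $J_\ell\subseteq\{e_1,\dots,e_j\}$ such that

$$\partial J_\ell=Z_\ell\ \text{ for all }\ell,\qquad \sum_{\ell:\,e\in J_\ell}B_\ell\le B_e\ \text{ for all } e .$$

Then $\mathrm{OPT}_0(Z)$ is zero if every $Z_\ell$ is empty, and infinite otherwise.

For $L\subseteq E^V$, put $B(L)=\sum_{\ell\in L}B_\ell$. Let $Z\oplus_jL$ be the state obtained by taking the symmetric difference of $Z_\ell$ with the endpoints of $e_j$, for each $\ell\in L$. Branching on the set of links that use $e_j$ gives

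$$\mathrm{OPT}_j(Z)=\min_{L:\ B(L)\le B_{e_j}}\big\{B(L)+\mathrm{OPT}_{j-1}(Z\oplus_jL)\big\}.$$

Each entry has at most $2^k$ candidates, so the table is computed in time $2^{nk}|I|^{O(1)}$. It does not depend on the node placement.

Next, enumerate an ordered pair of distinct hosts for each link. There are $(n(n-1))^k\le2^{nk}$ choices. Keep a choice if it defines a consistent injective placement that respects CPU capacities and extends to the isolated virtual nodes. The last condition is a bipartite matching problem.

For a choice that is kept, let $Z_\ell$ be the pair of hosts of $\ell$. Every feasible routing for this placement is a candidate for $\mathrm{OPT}_M(Z)$. Conversely, every candidate contains a feasible routing of no greater cost. So $\mathrm{OPT}_M(Z)$ is the optimal cost for the placement. Take the best placement, and recover its paths by tracing back through the table. □

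### 6.2 Bounded Bandwidths

**Proposition 1.** *If all bandwidth capacities are at most $W$, the VNEP can be solved in time $(W+1)^{|E^S|}\,n^{2n}\,|I|^{O(1)}$.*

*Proof.* For each of the at most $n^n$ placements, process the links one at a time. Maintain the set of load vectors that the processed links can produce within the capacities. There are at most $(W+1)^{|E^S|}$ such vectors, and each is extended by at most $n^n$ paths for the next link. The cost of a final vector is the sum of its entries. □

For $W=n^{O(1)}$ the exponent is $O(n^2\log n)$, so Theorem 5.2.1 is tight up to a factor $\log n$ in the exponent. For capacities of $o(n)$ bits the exponent is $o(n^3)$. Hence no cubic lower bound holds for such capacities.

## 7 CONCLUDING REMARKS

This work strengthened the NP-Completeness of the single-path VNEP to a tight bound under ETH. On simple undirected networks with binary-encoded bandwidths, the best possible exponent is $\Theta(n^3)$. It is $\Theta(n^{1+\gamma})$ for instances with at most $n^\gamma$ links, for every rational $\gamma\in(0,2]$. The hard instances have a forced node placement, so their difficulty comes entirely from routing.

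Two questions about the size of the numbers remain open. For polynomially bounded bandwidths, a factor $\log n$ separates the exponents of Theorem 5.2.1 and Proposition 1. For the cubic exponent, Chapter 4 uses numbers of $O(n^2)$ bits, while Proposition 1 only rules out numbers of $o(n)$ bits.

## REFERENCES

AMALDI, E.; CONIGLIO, S.; KOSTER, A. M. C. A.; TIEVES, M. On the computational complexity of the virtual network embedding problem. **Electronic Notes in Discrete Mathematics**, v. 52, 2016.

AZAR, Y.; REGEV, O. Combinatorial algorithms for the unsplittable flow problem. **Algorithmica**, v. 44, n. 1, 2006.

BENHAMICHE, A.; FOUILHOUX, P.; LÉTOCART, L.; PERROT, N.; SCHNEIDER, A. **Complexity of the Virtual Network Embedding with uniform demands**. arXiv:2501.10154, 2025.

BODLAENDER, H. L. et al. **The parameterised complexity of integer multicommodity flow**. arXiv:2310.05784, 2023.

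CYGAN, M. et al. Tight lower bounds on graph embedding problems. **Journal of the ACM**, v. 64, n. 3, 2017.

EDMONDS, J.; JOHNSON, E. L. Matching, Euler tours and the Chinese postman. **Mathematical Programming**, v. 5, 1973.

EVEN, S.; ITAI, A.; SHAMIR, A. On the complexity of timetable and multicommodity flow problems. **SIAM Journal on Computing**, v. 5, n. 4, 1976.

FIGIEL, A. et al. Optimal virtual network embeddings for tree topologies. In: **33rd ACM Symposium on Parallelism in Algorithms and Architectures**, 2021. arXiv:2105.07006.

GANIAN, R.; ROCTON, M.; UNTERBERGER, D. **The parameterized complexity landscape of the unsplittable flow problem**. arXiv:2410.16964, 2024.

IMPAGLIAZZO, R.; PATURI, R. On the complexity of k-SAT. **Journal of Computer and System Sciences**, v. 62, n. 2, 2001.

IMPAGLIAZZO, R.; PATURI, R.; ZANE, F. Which problems have strongly exponential complexity? **Journal of Computer and System Sciences**, v. 63, n. 4, 2001.

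KARP, R. M. Reducibility among combinatorial problems. In: **Complexity of Computer Computations**. New York: Plenum, 1972.

KOWALIK, Ł.; SOCAŁA, A. **Tight lower bounds for list edge coloring**. arXiv:1804.02537, 2018.

MOURA, L. F. S. **Branch & Price for the Virtual Network Embedding Problem**. Thesis (Master), Universidade Federal do Rio Grande do Sul, Porto Alegre, 2015.

ROST, M.; SCHMID, S. On the hardness and inapproximability of virtual network embeddings. **IEEE/ACM Transactions on Networking**, v. 28, n. 2, 2020.

TOVEY, C. A. A simplified NP-complete satisfiability problem. **Discrete Applied Mathematics**, v. 8, n. 1, 1984.
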